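\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\pw}{pw}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Which bounded-degree topologies are stable\\ at a utilization independent of their size?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network with cyclic dependencies can be unstable although all its servers are underloaded, and the general utilization bounds that prevent this vanish as paths get longer. We ask which topologies have a safe utilization that does not depend on their size. The model is that of network calculus: token-bucket flows on simple paths, strict rate-latency servers and arbitrary multiplexing. For equal service rates, we prove that a family of undirected topologies of bounded degree has such a utilization if and only if it excludes some chain of diamonds (Wheatstone bridges) as a minor. Without the degree bound, excluding such a chain guarantees stability at a utilization that is inverse polylogarithmic in the number of servers, and a constant utilization is safe for all trees and trees of rings. For arbitrary service rates, we prove that every bidirectional ring is stable below utilization $1/2$.
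\end{abstract}

\section{Introduction}

Certifying a real-time network requires bounds on its backlogs and delays. Network calculus~\cite{Cruz91,LT01} derives them from constraints on each flow and each server. In a feed-forward network, finite bounds exist as soon as no server is overloaded. With cyclic dependencies this is no longer true~\cite{RS92}, and instability can occur at arbitrarily small utilization~\cite{BKRSW01,And07}. A designer who allows cycles must therefore know how much load a topology can safely carry.

The classical answers depend on the length $h$ of the longest path. A utilization below $1/(h-1)$ is safe for FIFO aggregates~\cite{CL00}, and $1/(h+1)$ is safe for all work-conserving policies in the adversarial packet model~\cite{LPR04}; see~\cite{KMNS05,RL08} for related conditions. For a given network, fix-point methods and linear programs give sufficient conditions that are evaluated numerically~\cite{LT01,AM16,Bou18,Bou22}.

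The unidirectional ring shows that path length is not the right parameter: it is stable at every utilization below~1, whatever its size~\cite{TG96,DW96,LT01}. Bouillard~\cite{Bou18}, whose paper is our starting point, proved this for strict rate-latency servers, and hoped that her method would improve the conditions for other topologies. She also observed that it breaks down on the bidirectional ring, where her best condition is a utilization below $0.24$ for ten servers.

In the adversarial model, the topologies that are stable at \emph{every} utilization below~1 are characterized by excluded minors~\cite{AAFLLK01,Goel01,ABS04}. They are close to acyclic graphs and rings, so the characterization rejects almost every network with two interacting cycles. It does not separate the topologies that lose a constant factor from those whose safe utilization tends to zero as they grow. To our knowledge, no such separation is known in either model.

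\paragraph{Contributions}
Let $G$ be an undirected graph whose vertices are servers of equal rate. Its \emph{critical utilization} $U^*(G)$ is the threshold below which every system of flows on simple paths of $G$ is stable under arbitrary multiplexing. Let $d(G)$ be the number of diamonds in the longest chain (Fig.~\ref{fig:chain}) that is a minor of $G$.

\begin{itemize}
\item For a family of graphs of bounded degree, $U^*$ is bounded away from zero if and only if $d$ is bounded (Corollary~\ref{cor:main}). The same holds for every family whose 2-connected components have bounded pathwidth. In particular, one positive utilization is safe for all trees and all trees of rings.
\item For an arbitrary graph with $n$ vertices, $1/U^*(G)$ is at least of order $d/\log d$ when $d\ge2$, and at most polynomial in $d$ and $\log n$ (Theorem~\ref{th:main} and Corollary~\ref{cor:main}).
\item For arbitrary service rates, we give a stability condition based on placing the servers on a circle (Theorem~\ref{th:layout}). It shows that every bidirectional ring is stable below utilization $1/2$, and we give an explicit backlog bound (Theorem~\ref{th:ring}). The constant $1/2$ cannot be raised above $3/4$.
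\end{itemize}

Section~\ref{sec:model} presents the model. Section~\ref{sec:suff} proves the condition for circular layouts, and Section~\ref{sec:tree} extends it to networks with a tree-like structure. Section~\ref{sec:cyclic} contains the characterization and the results on rings, which are compared with earlier conditions in Section~\ref{sec:comp}. The graph-theoretic part of the proof is in Appendix~\ref{app}.

\section{Framework and model}\label{sec:model}

\subsection{Flows and servers}

We use the linear model of~\cite{Bou18}. There are $n$ servers and finitely many flows. Flow $i$ follows a path $\langle\pi_i(1),\dots,\pi_i(\ell_i)\rangle$ of distinct servers. We call $(i,k)$ a \emph{stage}, located at server $\pi_i(k)$.

Let $F_{i,0}(t)$ be the amount of data of flow $i$ injected in $[0,t)$, and $F_{i,k}(t)$ the amount that has left stage $(i,k)$. These functions are non-decreasing, left-continuous and null at~0. The backlog of a stage is $q_{i,k}=F_{i,k-1}-F_{i,k}\ge 0$. A server is \emph{backlogged} when one of its stages has positive backlog, and $X(q)$ denotes the set of backlogged servers. A trajectory is \emph{admissible} if
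\begin{itemize}
\item $F_{i,0}(t)-F_{i,0}(s)\le b_i+r_i(t-s)$ for every flow $i$ and all $s\le t$, where $r_i>0$;
\item whenever server $j$ is backlogged throughout $(s,t]$, its total output between $s$ and $t$ is at least $R_j(t-s-T_j)_+$.
\end{itemize}
Nothing is assumed about the order in which flows are served. A server may also serve faster than it must, and even instantaneously.

\subsection{Stability and critical utilization}

The \emph{utilization} of a network is $U=\max_j \frac1{R_j}\sum_{i \text{ crosses } j} r_i$. The network is \emph{(globally) stable} if the lengths of the backlogged periods are bounded over all admissible trajectories. When $U<1$, it suffices that the total backlog be bounded by some $Q$. Indeed, a backlogged period of length $\tau$ at server $j$ then satisfies $R_j(\tau-T_j)\le Q+\sum_i b_i+UR_j\tau$.

A \emph{topology} is a finite, simple, connected, undirected graph $G$. A network is \emph{on $G$} if its servers are the vertices of $G$ and its flows follow paths of $G$. A server is thus shared by the flows of all directions.

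\begin{definition}[Critical utilization]
$U^*(G)$ is the supremum of the numbers $u\le1$ such that every network on $G$ with equal service rates and utilization less than $u$ is stable.
\end{definition}

Lowering a service rate only adds admissible trajectories. So if the rates differ by a factor at most $\Gamma$, the condition $U<U^*(G)/\Gamma$ is sufficient for stability.

A \emph{block} of $G$ is a maximal 2-connected subgraph or a cut edge. We write $p(G)$ for the largest pathwidth of a block. The \emph{chain of diamonds} $W_d$ has vertices $s_j,u_j,v_j,t_j$ for $1\le j\le d$, edges $s_ju_j$, $s_jv_j$, $u_jv_j$, $u_jt_j$, $v_jt_j$, and edges $t_js_{j+1}$ for $j<d$. We write $d(G)$ for the largest $d\ge0$ such that $W_d$ is a minor of $G$. As $W_d$ has maximum degree~3, this means that $G$ contains a subdivision of $W_d$.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[every node/.style={circle,draw,inner sep=1pt,minimum size=6mm,font=\small}]
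\foreach \j in {1,2,3}{
 \node (s\j) at (3.8*\j,0) {$s_\j$};
 \node (u\j) at (3.8*\j+1.2,0.7) {$u_\j$};
 \node (v\j) at (3.8*\j+1.2,-0.7) {$v_\j$};
 \node (t\j) at (3.8*\j+2.4,0) {$t_\j$};
 \draw (s\j)--(u\j)--(t\j)--(v\j)--(s\j) (u\j)--(v\j);}
\draw (t1)--(s2) (t2)--(s3);
\end{tikzpicture}
\caption{The chain of diamonds $W_3$.}\label{fig:chain}
\end{figure}

\section{Stability conditions from circular layouts}\label{sec:suff}

\subsection{A drift criterion}

A \emph{form} is a vector $w=(w_{i,k})$ with $w_{i,1}\ge\dots\ge w_{i,\ell_i}\ge w_{i,\ell_i+1}:=0$. Its \emph{drop} $a_j(w)$ at server $j$ is the minimum of $w_{i,k}-w_{i,k+1}$ over the stages located at $j$. Its \emph{drift} for a set $X$ of backlogged servers is
\[
\Delta(w,X)=\sum_i r_iw_{i,1}-\sum_{j\in X}R_j\,a_j(w).
\]
Along every trajectory,
\begin{equation}\label{eq:abel}
w\cdot q=\sum_i w_{i,1}F_{i,0}-\sum_{i}\sum_{k\ge1}(w_{i,k}-w_{i,k+1})F_{i,k}.
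\end{equation}

The next lemma combines two standard tools, fluid limits~\cite{RS92,Dai95,Gam00} and piecewise linear Lyapunov functions~\cite{DW96,BGT96}. We include a proof because instantaneous service makes the fluid limits discontinuous.

\begin{lemma}\label{lem:drift}
Let $U<1$, let $\cL$ be a finite set of forms, and set $\Phi(q)=\max_{w\in\cL}w\cdot q$. Suppose that for every non-zero $q\ge0$, we have $\Phi(q)>0$ and some form $w$ attaining the maximum satisfies $\Delta(w,X(q))<0$. Then the network is stable.
\end{lemma}

\begin{proof}
By finiteness, all negative drifts are at most $-\delta$ for some $\delta>0$. By homogeneity, $\Phi$ dominates a positive multiple of the total backlog.

Suppose that $\Phi$ is unbounded over admissible trajectories. It is bounded on every finite horizon, so there are trajectories and times $t_N$ with $x_N=\Phi(q(t_N))\to\infty$ and $\Phi(q(t))\le2x_N$ for $t\le t_N$. Extend all functions by 0 to negative times, and put $\tau=3/\delta$ and $s_N=t_N-\tau x_N$. The functions
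\[
u\mapsto \big(F_{i,k}(s_N+ux_N)-F_{i,\ell_i}(s_N)\big)/x_N,\qquad u\in[0,\tau],
\]
are non-decreasing and uniformly bounded. By Helly's theorem, a subsequence converges pointwise to functions $\bar F_{i,k}$, with backlogs $\bar q\ge0$. Each $\bar F_{i,0}$ is $r_i$-Lipschitz.

Let $g=\Phi(\bar q)$, so that $g(0)\le2$ and $g(\tau)=1$. By~\eqref{eq:abel}, $g(u)-Cu$ is non-increasing for some $C$. Hence $g$ has no upward jump, and $g(v)-g(u)\le\int_u^v g'$ for $u\le v$.

Take $u$ where $g(u)>0$ and where $g$ and all $\bar F_{i,k}$ are differentiable. Let $j\in X(\bar q(u))$. For small $\eta$, the cumulative input of $j$ at $u-\eta$ exceeds its cumulative output at $u+\eta$. For large $N$, server $j$ is then backlogged on the whole corresponding interval, so its limiting output has derivative at least $R_j$ at $u$. Let $w$ be the form given by the hypothesis for $\bar q(u)$. The function $g-w\cdot\bar q$ is non-negative and vanishes at $u$, so $g'(u)=(w\cdot\bar q)'(u)\le-\delta$ by~\eqref{eq:abel}.

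If $g$ has no zero, then $g(\tau)\le2-\delta\tau<0$. Otherwise $g$ vanishes at the supremum of its zeros, and $g(\tau)\le0$. Both cases contradict $g(\tau)=1$.
\end{proof}

\subsection{Circular layouts}

The methods of~\cite{Bou18} cut the network into a tree. We instead keep the flows whole and place the servers on a circle. A \emph{layout} is a numbering $1,\dots,n$ of the servers together with integers $x_{i,k}\equiv\pi_i(k)\pmod n$. For each flow $i$, let
\begin{itemize}
\item $\kappa_i$ be the number of monotone pieces of $x_{i,1},\dots,x_{i,\ell_i}$, that is, one plus the number of changes of direction;
\item $n_{ij}$ be the number of integers congruent to $j$ in $[\min_k x_{i,k},\max_k x_{i,k}]$;
\item $c_i=(3\kappa_i-2)^2+1$, so that $c_i=2$ for a monotone flow.
\end{itemize}

\begin{lemma}\label{lem:weights}
Suppose that $C_j>\sum_i c_in_{ij}r_i$ for every server $j$. Then there are forms $w^y$, one for each server $y$, with the following properties.
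\begin{itemize}
\item[(W1)] $w^y_{i,k}-w^y_{i,k+1}\ge1$ whenever $\pi_i(k)=y$.
\item[(W2)] $\sum_i r_iw^y_{i,1}<C_y$.
\item[(W3)] For every server $y$ and non-empty set $X$ of servers, there is a probability distribution $\rho$ on $X$ such that $w^y_{i,k}\le\sum_{x\in X}\rho_xw^x_{i,k}$ for all stages located in $X$.
\item[(W4)] If $n_{ij}\le1$ for all $j$, then $w^y_{i,k}\le(3\kappa_i-1)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose lengths $\nu_j>0$ with sum 1. Tile the real line with consecutive cells indexed by the integers, the cell of $x\equiv j$ having length $\nu_j$. Let $\bar x$ be the center of the cell of $x$. We construct the forms for any $\nu$, and choose $\nu$ at the end to obtain (W2).

Fix a flow $i$, write $x_k=x_{i,k}$, and let $\sigma=\sum_jn_{ij}\nu_j$. Let $e_k=\pm1$ be the sign of $x_{k+1}-x_k$, with $e_{\ell_i}=e_{\ell_i-1}$ (and $e_1=1$ if $\ell_i=1$). A real number $u$ is \emph{behind} stage $k$ if $e_k(u-\bar x_k)<0$. Set $h_{\ell_i}=1$ and
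\begin{align*}
h_k&=h_{k+1}+|\bar x_{k+1}-\bar x_k|/\sigma+2\cdot\mathbf 1[e_k\ne e_{k+1}],\\
\varphi_k(u)&=\big(h_k-|u-\bar x_k|/\sigma-2\cdot\mathbf 1[u\text{ is behind stage }k]\big)_+,\\
w^y_{i,k}&=\sum_{x\equiv y}\varphi_k(\bar x).
\end{align*}

\emph{Property (W1).} If $e_k=e_{k+1}$, every point behind stage $k$ is behind stage $k+1$. Otherwise $h_k$ contains the extra term 2. In both cases $\varphi_k\ge\varphi_{k+1}$ by the triangle inequality, so $w^y$ is a form. In both cases also $\varphi_{k+1}(\bar x_k)\le(h_k-2)_+$, whereas $\varphi_k(\bar x_k)=h_k\ge1$. This gives (W1), the last stage being immediate.

\emph{Property (W3).} The function $\varphi_k$ is convex on each of the two closed half-lines that end at $\bar x_k$. If $y\in X$ there is nothing to prove. Otherwise let $x^-<y<x^+$ be the nearest integers congruent to elements of $X$, and write $\bar y=\rho\,\bar x^-+(1-\rho)\bar x^+$. If $\pi_i(k)\in X$, no translate of $(x^-,x^+)$ by a multiple of $n$ contains $x_k$. Apply convexity on each translate and sum.

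\emph{Property (W4).} Each monotone piece has length at most $\sigma$, so $h_k\le 1+\kappa_i+2(\kappa_i-1)=3\kappa_i-1$. Here $\sigma\le1$, and for an integer $h$ the values of $(h-|u|)_+$ on a translate of $\mathbb Z$ sum to $h^2$.

\emph{An inequality on average.} Let $u_0$ be the end of the cell of $x_1$ that is behind stage~1. The first monotone piece, even when extended to $u_0$, has length at most $\sigma$. So $h_1+|\bar x_1-u_0|/\sigma\le3\kappa_i-1$. Therefore, at the cell centers $u$,
\[
\varphi_1(u)\le\begin{cases}(3\kappa_i-1-|u-u_0|/\sigma)_+&\text{on the side of $u_0$ that contains }\bar x_1,\\ (3\kappa_i-3-|u-u_0|/\sigma)_+&\text{on the other side.}\end{cases}
\]
This bound is convex on each cell, so its value at the center is at most its mean on the cell. Its integral is $\sigma\big((3\kappa_i-1)^2+(3\kappa_i-3)^2\big)/2=c_i\sigma$. Summing over the flows,
\begin{equation}\label{eq:avg}
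\sum_y\nu_y\sum_ir_iw^y_{i,1}\le\sum_j\nu_j\sum_ic_in_{ij}r_i\le\theta\sum_j\nu_jC_j,
\end{equation}
where $\theta=\max_j\sum_ic_in_{ij}r_i/C_j<1$.

\emph{Property (W2).} Take $\varepsilon=(1-\theta)/(2n)$, so that $\theta(1+n\varepsilon)\le\theta':=(1+\theta)/2$. For $\mu$ in the standard simplex of $\mathbb R^n$, let $\nu_j$ be proportional to $(\mu_j+\varepsilon)/C_j$. The functions $g_y(\mu)=\sum_ir_iw^y_{i,1}/C_y$ are continuous, and~\eqref{eq:avg} gives
\[
\sum_y\mu_yg_y(\mu)\le\sum_y(\mu_y+\varepsilon)g_y(\mu)\le\theta'.
\]
So every $\mu$ lies in the closed set $\{g_y\le\theta'\}$ for some $y$ with $\mu_y>0$. By the Knaster--Kuratowski--Mazurkiewicz lemma~\cite{KKM29}, these $n$ sets have a common point, and $\theta'<1$.
\end{proof}

The last step is reminiscent of the topological method for piercing families of intervals~\cite{Kai97}.

\begin{theorem}\label{th:layout}
A network is stable if it has a layout such that $\sum_ic_in_{ij}r_i<R_j$ for every server $j$.
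\end{theorem}

\begin{proof}
The hypothesis implies $U<1$. Apply Lemma~\ref{lem:weights} with $C_j=R_j$, and let $q\ne0$. By (W3), the maximum of $w^y\cdot q$ is attained at some $y\in X(q)$. It is positive by (W1), and $\Delta(w^y,X(q))<0$ by (W1) and (W2). Lemma~\ref{lem:drift} applies.
\end{proof}

\section{Stability of tree-like networks}\label{sec:tree}

A large binary tree cannot be laid out with a bounded number of edges over each position. We now show that only the chains of blocks that start from a root need a good layout.

\begin{definition}
A linear order of the vertices of a graph is a \emph{$(\kappa,\omega)$-order} if
\begin{itemize}
\item every path consists of at most $\kappa$ monotone pieces;
\item for every vertex $v$, some set $Y(v)$ of at most $\omega$ vertices contains $v$ and an end of every edge $xy$ with $x<v<y$. We say that such an edge \emph{spans} $v$.
\end{itemize}
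\end{definition}

Fix a root vertex in $G$. The \emph{trunk} $G_z$ of a vertex $z$ is the union of the blocks used by a path from the root to $z$ (the root alone if $z$ is the root). A \emph{branch} is either the set of all vertices, or the set $\{z\mid B\subseteq G_z\}$ for a block $B$. In the second case the branch has exactly one neighbor outside itself, and we say that it is \emph{attached} there.

We use three elementary facts.
\begin{itemize}
\item A path meets a trunk in one segment, if at all.
\item A path that meets a branch lies inside it, enters it, or leaves it. It cannot both enter and leave.
\item If $z$ belongs to a branch $A$, the components of $A\setminus G_z$ are smaller branches attached to vertices of $G_z\cap A$, and a path can enter $A$ only at a vertex of $G_z$.
\end{itemize}

\begin{theorem}\label{th:tree}
There is an absolute constant $c>0$ such that, if every trunk of $G$ has a $(\kappa,\omega)$-order, then $U^*(G)\ge c/(\kappa^{10}\omega)$.
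\end{theorem}

The Lyapunov function is built by induction on the branches, and nothing may be lost from one level to the next. Each form follows one trunk and combines at most $M$ smaller branches with a weight $\alpha$ such that $(M-1)\alpha<1<M\alpha$. If $M$ of them are backlogged, they provide enough drift. If the whole backlog lies in fewer than $M$, a form that follows another trunk is larger.

\begin{proof}
Scale the service rates to 1, and set
\[
\Theta=9\kappa^2,\quad M=2\Theta+1,\quad\alpha=\frac1{M-1/2},\quad K=4M\Theta,\quad\Lambda=2M^2K.
\]
For a small enough absolute constant $c$, the condition $U\le c/(\kappa^{10}\omega)$ implies $U<1$ and
\begin{equation}\label{eq:small}
\big((2+\alpha K)M\Theta\omega+\Lambda+MK\big)U\le\alpha/2,
\end{equation}
since the coefficient of $U$ is $O(\Theta^4\omega)$ and $1/\alpha=O(\Theta)$.

\emph{Forms on a trunk.} For each $z$, restrict the flows to $G_z$, and let $x_{i,k}$ be the rank of the server in the given order. A flow with $n_{ij}=1$ meets $Y(j)$, so $\sum_ic_in_{ij}r_i<\Theta\omega U$. Fix forms $w^y$, $y\in G_z$, given by Lemma~\ref{lem:weights} with $C_j=\Theta\omega U$. Their weights are at most $\Theta$. Extend them to all stages: the stages of a flow that precede its segment in $G_z$ get the weight of the first stage of that segment, and all other stages outside $G_z$ get 0.

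For $y_1,\dots,y_M\in G_z$, not necessarily distinct, define the form
\[
u_{i,k}=2\sum_{m=1}^Mw^{y_m}_{i,k}+\alpha K\max_{m}w^{y_m}_{i,k}.
\]
As $\alpha\Theta\le1/2$, we have $u_{i,k}\le2M\Theta+\alpha K\Theta\le K$. By (W1), a stage located at some $y_m$ satisfies
\begin{equation}\label{eq:u}
u_{i,k}\ge u_{i,k+1}+2\quad\text{and}\quad u_{i,k}\ge\alpha K+2.
\end{equation}

\emph{Forms on a branch.} For each branch $A$, we define inductively a finite set $\cL_A$ of vectors indexed by the stages located in $A$. An element $L$ is obtained by choosing
\begin{enumerate}
\item a vertex $z\in A$ and \emph{pointers} $y_1,\dots,y_M\in G_z$;
\item for some of the indices $m$, distinct \emph{selected} components $E_m$ of $A\setminus G_z$, with $E_m$ attached at $y_m$, and elements $L^m\in\cL_{E_m}$;
\item at most one \emph{marked} flow, which must start in $G_z\cap A$.
\end{enumerate}
We then set
\[
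L_{i,k}=\begin{cases}
\alpha L^m_{i,k}+K\cdot\mathbf 1[i\text{ leaves }E_m]&\text{if }\pi_i(k)\in E_m,\\
u_{i,k}+\Lambda U/r_i&\text{if $i$ is marked and }\pi_i(k)\in G_z,\\
u_{i,k}&\text{otherwise.}
\end{cases}
\]
Let $\Phi_A(q)=\max_{L\in\cL_A}L\cdot q$, where only the stages in $A$ are counted. We prove the following assertions by induction on $|A|$.
\begin{itemize}
\item[(A)] Each $L\in\cL_A$ is a form of the network restricted to $A$, and the flows that enter $A$ have weights at most $K$.
\item[(B)] $\Phi_A(q)>0$ if $q$ is non-zero on $A$, and $\Phi_E\le\Phi_A$ for every branch $E\subseteq A$.
\item[(C)] The total backlog in $A$ of the flows that leave $A$ is at most $\Phi_A(q)/\Lambda$.
\item[(D)] If $q$ is non-zero on $A$, some $L$ attaining $\Phi_A(q)$ satisfies
\[
\Delta_A(L):=\sum_{i\text{ starts in }A}r_iL_{i,1}-\sum_{j\in X(q)\cap A}a_j(L)\le-1.
\]
\end{itemize}

\emph{Proof of (A).} A flow that leaves $E_m$ has weight at least $K$ in $E_m$. It is not marked, so its next weight is at most $K$. A flow that enters $E_m$ comes from $y_m$, and its next weight is at most $\alpha K$ by induction, so~\eqref{eq:u} applies. All other steps are monotone because $u$ and the $L^m$ are forms, and the marked stages are an initial segment of their flow. A flow that enters $A$ is not marked and arrives in $G_z$, so its weight is at most $K$. The same cases show that
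\begin{equation}\label{eq:drops}
a_j(L)\ge\alpha\,a_j(L^m)\ \text{ for }j\in E_m,\qquad a_{y_m}(L)\ge2\ \text{ if }y_m\in A,
\end{equation}
at all servers crossed by a flow.

\emph{Proof of (B).} For positivity, take for $z=y_1$ a backlogged server. The choices that define an element of $\cL_E$ also define an element of $\cL_A$, with the same weights on $E$.

\emph{Proof of (C).} Let flow $i$ leave $A$. Take its first server for $z$ and mark it. All its stages in $A$ lie in $G_z$, so its backlog in $A$ is at most $r_i\Phi_A(q)/(\Lambda U)$. The flows that leave $A$ cross a common server, so their rates sum to at most $U$.

\emph{Proof of (D).} Take a maximizer $L$. Unselecting an empty component does not change $L\cdot q$, so we may assume that $q$ is non-zero on each selected $E_m$. We may also replace each $L^m$ by a maximizer that satisfies (D). Let $S$ be the number of selected components. By (W2), \eqref{eq:small} and~\eqref{eq:drops},
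\begin{equation}\label{eq:DA}
\Delta_A(L)\le\frac\alpha2-\alpha S-2\cdot\mathbf 1[\text{some pointer is in }X(q)\cap A].
\end{equation}
Here the three terms on the left of~\eqref{eq:small} bound the contributions of $u$, of the marked flow, and of the flows that leave the selected components. If $S=M$, the right side of~\eqref{eq:DA} is at most $-1$.

Otherwise some index $m$ has no selected component. Let $Z$ be the set of vertices of $G_z\cap A$ that are backlogged, or at which a non-empty unselected component of $A\setminus G_z$ is attached.

Suppose that $Z=\emptyset$. Then all the backlog of $A$ lies in the selected components, and (B) and (C) give
\[
L\cdot q\le(M-1)\Big(\alpha+\frac K\Lambda\Big)\Phi_A(q)=\Big(1-\frac\alpha2+\frac{M-1}{2M^2}\Big)\Phi_A(q)<\Phi_A(q).
\]
This contradicts maximality, so $Z\ne\emptyset$.

Now vary $y_m$ and keep the other choices. A stage in an unselected component has either weight 0, or the weight of the stage of the same flow at the vertex of attachment. Hence $L\cdot q$ is a convex non-decreasing function of the numbers $w^{y_m}_{i,k}$ with $\pi_i(k)\in Z$. By (W3), we can move $y_m$ into $Z$ without decreasing $L\cdot q$.

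If a non-empty unselected component $E$ were attached at the new $y_m$, selecting it would increase $L\cdot q$ by at least $\alpha\Phi_E(q)>0$, because $u\le K$. This is impossible, so $y_m$ is backlogged. Then~\eqref{eq:DA} gives $\Delta_A(L)\le\alpha/2-2\le-1$, which proves (D).

When $A$ is the set of all vertices, (A), (B) and (D) are the hypotheses of Lemma~\ref{lem:drift}.
\end{proof}

\section{Critical utilization of cyclic topologies}\label{sec:cyclic}

\subsection{Chains of diamonds}

In a diamond, two bursts that travel in the same direction can block each other, and both survive. A chain lets them do so repeatedly. The overall alternation of phases is in the spirit of~\cite{RS92}.

\begin{theorem}\label{th:unstable}
If $d=d(G)\ge2$, then $U^*(G)\le4\ln d/d$.
\end{theorem}

\begin{proof}
Take a subdivision of $W_d$ in $G$, with service rates 1, and let $r=\ln d/d<1/2$. Flow $f$ goes from $s_1$ to $t_d$ and crosses each diamond in the order $s_j,u_j,v_j,t_j$. Flow $g$ uses the order $s_j,v_j,u_j,t_j$. Flows $\bar f$ and $\bar g$ follow the reversed paths. All four are injected at rate $r$, so $U=4r$. Flows $f$ and $g$ also send equal initial bursts. Below, all data that is not mentioned is served instantaneously.

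Suppose that $f$ has backlog $m$ at $u_j$, that $g$ has backlog $m$ at $v_j$, and that the rest of the network is empty. Server $u_j$ serves $f$ at rate 1 and holds $g$. Server $v_j$ serves $g$ at rate 1 and holds $f$. After a time $m/(1-r)$, flow $f$ has backlog $m/(1-r)$ at $v_j$, and $g$ has the same backlog at $u_j$. These backlogs are then forwarded at once to $u_{j+1}$ and $v_{j+1}$ respectively.

After $d$ such steps, both backlogs equal $m'=m(1-r)^{-d}$, and they are forwarded to $t_d$. This server serves each of them at rate $1/2$ until they vanish, which takes a time at least $2m'$. Meanwhile it holds $\bar f$ and $\bar g$, which each accumulate at least $2rm'$. The same sequence is then run in the reverse direction.

Every backlogged server outputs at rate at least 1, so the trajectory is admissible. Each traversal multiplies the backlogs by at least $2r(1-r)^{-d}\ge2re^{rd}=2\ln d>1$. The backlogged periods are therefore unbounded.
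\end{proof}

\subsection{Topologies without a long chain}

The converse rests on the following structural result.

\begin{theorem}\label{th:order}
Let $H$ be a connected graph and $\xi=d(H)+\pw(H)+1$, where $\pw$ is the pathwidth. Then $H$ has a $(\kappa,\omega)$-order with $\kappa=O(\xi^8)$ and $\omega=O(\xi^5)$.
\end{theorem}

The complete proof is in Appendix~\ref{app}. It starts from the fact that a series-parallel graph has an order in which all paths between its terminals are monotone. Any other way of crossing a block produces a diamond, so a path can make only few such crossings.

\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ such that every topology $G$ satisfies
\[
U^*(G)\ge\frac{c}{(d(G)+p(G)+1)^{C}},\qquad\text{and}\qquad U^*(G)\le\frac{4\ln d(G)}{d(G)}\ \text{ if }d(G)\ge2.
\]
\end{theorem}

\begin{proof}
A trunk is a chain of blocks. Add the two linking vertices of each block to all bags of its path decomposition, and concatenate. This shows that $\pw(G_z)\le p(G)+2$. Also $d(G_z)\le d(G)$. The lower bound now follows from Theorems~\ref{th:order} and~\ref{th:tree}. The upper bound is Theorem~\ref{th:unstable}.
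\end{proof}

To eliminate $p(G)$, let $\lambda=3(d(G)+1)$. The \emph{ladder} with $\lambda$ rungs is the $2\times\lambda$ grid. Contracting the first and third rung in each group of three gives a $W_{d(G)+1}$ minor. So this ladder is not a minor of $G$, and the Erd\H os--Szekeres theorem gives:
\begin{itemize}
\item[(L)] two disjoint paths of $G$ are joined by fewer than $\lambda^2$ disjoint paths.
\end{itemize}

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item Let $\cG$ be a family of topologies with bounded degree, or with bounded $p$. Then $\inf_{G\in\cG}U^*(G)>0$ if and only if $\sup_{G\in\cG}d(G)<\infty$.
\item There are absolute constants $c',C'>0$ such that every topology with $n\ge2$ vertices satisfies $U^*(G)\ge c'\big((d(G)+1)\log_2n\big)^{-C'}$.
\end{enumerate}
\end{corollary}

\begin{proof}
1. By Theorem~\ref{th:main}, it suffices to bound $p(G)$ in terms of $\lambda$ and of a bound $D\ge2$ on the degree. We use the following theorem~\cite{HJMW20,DT17}. If $H_1$ becomes a forest when one vertex is deleted and $H_2$ is outerplanar, then the 2-connected graphs with neither $H_1$ nor $H_2$ as a minor have bounded pathwidth. Take for $H_2$ the ladder with $\lambda$ rungs. Take for $H_1$ a path with $N=D^{\lambda^2}$ vertices, plus one vertex adjacent to all of them.

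Suppose that $H_1$ is a minor of $G$. Then $G$ has a path $P$ and a connected set $Z$, disjoint from $P$, with $N$ neighbors on $P$. These neighbors are the leaves of a rooted tree whose other vertices are in $Z$. By the degree bound, some path from the root to a leaf has $\lambda^2$ vertices with at least two children. This path, without its leaf, is joined to $P$ by $\lambda^2$ disjoint paths, contrary to (L).

2. A graph with no $C_\lambda\times K_2$ (prism) minor has treewidth $O(\lambda^2)$~\cite{BBR07}, and the prism contains the ladder. Pathwidth exceeds treewidth by a factor $O(\log n)$~\cite{KS93}. Hence $p(G)=O(\lambda^2\log n)$.
\end{proof}

\subsection{Examples}

\subsubsection{Trees and trees of rings}

If every block of $G$ is an edge or a cycle, then $d(G)=0$ and $p(G)\le2$. By Theorem~\ref{th:main}, a single positive utilization is safe for all these topologies when the service rates are equal. It does not depend on the number of rings, their lengths, or the degrees.

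\subsubsection{The bidirectional ring}

\begin{theorem}\label{th:ring}
Every network on a cycle, with arbitrary service rates and $U<1/2$, is stable. With $\Gamma=\max_jR_j/\min_jR_j$, the backlog of every server is at most
\[
54\Big(\frac{n\Gamma}{1-2U}\Big)^3\Big(\max_jR_jT_j+5\sum_ib_i\Big).
\]
\end{theorem}

\begin{proof}
Number the servers along the cycle and let the integers $x_{i,k}$ follow each path by steps of $\pm1$. Then $\kappa_i=1$, and $n_{ij}$ is 1 if flow $i$ crosses $j$ and 0 otherwise. Stability follows from Theorem~\ref{th:layout}.

For the bound, let $\gamma=1-2U$ and $\delta=\gamma/(3n\Gamma)$. With $C_j=R_j$, the proof of Lemma~\ref{lem:weights} gives lengths $\nu_j\ge\delta$ and forms with $\sum_ir_iw^y_{i,1}\le(1-\gamma/2)R_y$. Let $\zeta\in[0,1)$ be the clockwise distance from the center of the cell of $\pi_i(k)$ to that of $y$, and put
\[
\tilde w^y_{i,k}=w^y_{i,k}+\delta\big(\ell_i-k+(2\zeta-1)^2\big),\qquad V_y=\tilde w^y\cdot q.
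\]
The $\tilde w^y$ are forms that satisfy (W1), with weights at most $4+\delta n\le5$. Since $\delta\sum_ir_i\ell_i\le\gamma\min_jR_j/6$, we still have $\sum_ir_i\tilde w^y_{i,1}<R_y$.

Let $\bar V<\infty$ be the supremum of all $V_y$ along a trajectory up to a finite horizon. Suppose that $y$ is empty at time $s$, and interpolate between its two neighbors as in (W3). The quadratic term gains at least $4\delta^3$ per unit of backlog. Hence $V_y(s)\le\bar V-\frac45\delta^3V_y(s)$.

Given $y$ and $t$, let $s\le t$ be the last time at which $y$ is empty; it exists by left-continuity. By~\eqref{eq:abel}, $V_y(t)\le V_y(s)+\beta$, where $\beta=\max_jR_jT_j+5\sum_ib_i$. Therefore $\bar V\le\bar V/(1+\frac45\delta^3)+\beta$, and $\bar V\le2\beta/\delta^3$. Finally, the backlog of $y$ is at most $V_y$ by (W1).
\end{proof}

Unlike the unidirectional ring, the bidirectional ring is not stable for all $U<1$. The following example is a variant of the network of~\cite{RS92}.

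\begin{example}
Take four servers of rate 1, and flows of rate $r\in(1/4,1/3)$ on the paths $\langle4,1,2\rangle$, $\langle3,2,1\rangle$, $\langle2,3,4\rangle$ and $\langle1,4,3\rangle$. Then $U=3r$. Let the first flow have backlog $m$ at server~1 and the second have backlog $m$ at server~2. Both servers serve these two flows at rate $1/2$ each and hold the other two. After a time $m/(1/2-r)$, the held data is forwarded to servers 3 and~4. We obtain the initial situation, rotated by two positions, with $m$ multiplied by $r/(1/2-r)>1$. Instantaneous servers can be inserted, so every cycle $G$ with at least four vertices satisfies $1/2\le U^*(G)\le3/4$.
\end{example}

\section{Comparison with earlier conditions}\label{sec:comp}

The bidirectional ring studied in~\cite{Bou18} has $2n$ flows of length $n$. For $n=10$, the conditions reported there are $U<0.19$ with the server decomposition and $U<0.24$ with the tree decomposition, while arc grouping gives no condition. Theorem~\ref{th:ring} gives $U<0.5$ for every $n$, every set of flows on simple paths and all service rates.

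Conditions based on path length assign a utilization of order $1/n$ both to a line of $n$ servers and to a chain of $n/4$ diamonds. Both graphs are outerplanar, with degree at most 3 and bounded pathwidth. Yet the critical utilization is at least $1/2$ for the line, which is a subgraph of a cycle, and $O(\log n/n)$ for the chain.

The constants in Theorems~\ref{th:tree} and~\ref{th:main} have not been optimized, and the utilizations they guarantee are far too small for dimensioning. These theorems classify topologies. For a given network, Theorem~\ref{th:layout} is the condition to evaluate.

\section{Conclusion}

With equal service rates and bounded degree, long chains of diamonds are the only obstacle to a safe utilization independent of the size of the network.

When both the degree and the pathwidth of the blocks are unbounded, our lower bound loses a polylogarithmic factor, and we do not know whether this loss is necessary. We also leave open the exact threshold of the bidirectional ring, and the analogous characterizations for directed topologies and for unbounded ratios between service rates.

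\appendix

\section{Proof of Theorem~\ref{th:order}}\label{app}

Write $d=d(H)$, $p=\pw(H)$ and $\lambda=3(d+1)$. Recall that $H$ has no ladder minor with $\lambda$ rungs, and satisfies (L). We treat in turn series-parallel subgraphs, subgraphs with no $K_4$ minor, and $H$ itself. A \emph{turn} of a path is a vertex where it changes direction in the order.

\subsection{Preliminaries}

A graph with terminals $s,t$ is \emph{series-parallel} if it is built from single edges by series and parallel compositions. We use the following classical facts~\cite{Duf65,Mil06} about a 2-connected graph $B$.
\begin{itemize}
\item[(S1)] If $B$ has no $K_4$ minor, it is series-parallel with the ends of any edge as terminals. If it has a $K_4$ minor, it is series-parallel for no pair of terminals.
\item[(S2)] If $B$ is not series-parallel with terminals $s\ne t$, it contains a subdivision of $W_1$ whose ends $s_1,t_1$ are linked to $s,t$ by disjoint, possibly trivial, paths that avoid the rest of the subdivision.
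\end{itemize}

In a rooted tree, we will declare one child of each internal node \emph{heavy}. A step to any other child is \emph{light}. The next lemma is a form of the usual three-branch argument for pathwidth~\cite{EST94}.

\begin{lemma}\label{lem:heavy}
Suppose that the internal nodes on every second level of a rooted tree carry non-empty connected sets of vertices of $H$. Suppose that incomparable nodes carry disjoint sets, and that the set of a proper descendant is contained in that of its ancestor, with connected difference. Then heavy children can be chosen so that every path from the root has at most $3p+4$ light steps.
\end{lemma}

\begin{proof}
Give rank 0 to the leaves. The rank of another node is the largest rank of a child, plus one if it is attained twice. Declare a child of largest rank heavy. Each light step then decreases the rank.

We claim that a set carried by a node of rank at least $3j+1$ induces a graph of pathwidth at least $j$. This is clear for $j=0$. A node of rank at least $3j+4$ has four incomparable descendants of rank at least $3j+2$. Passing to a child where necessary, we find three incomparable descendants of rank at least $3j+1$ that carry sets.

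Suppose that the set of the ancestor has a path decomposition of width at most $j$. By induction, each of the three sets fills a whole bag. The set that fills the middle bag separates the other two, although its complement is connected. This contradiction proves the claim. So the root has rank at most $3p+4$.
\end{proof}

\subsection{Series-parallel subgraphs}

\begin{lemma}\label{lem:sp}
A series-parallel subgraph $B$ of $H$ with terminals $s,t$ has an $(O(\xi),O(\xi))$-order in which $s$ is first, $t$ is last, and every path from $s$ to $t$ is increasing.
\end{lemma}

\begin{proof}
Consider the decomposition tree of $B$, whose leaves are the edges and in which series and parallel nodes alternate. Each node is a subgraph with a source and a sink. Its other vertices form its \emph{interior}, and all their edges belong to the node. Orient each edge from its source to its sink. By induction on the tree, every path from $s$ to $t$ is directed.

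The interior of a series node is connected, since each of its vertices lies on a directed path through all the junction vertices of the composition. This remains true after a descendant series node is removed from its parallel parent. So Lemma~\ref{lem:heavy} applies to these interiors, and we choose heavy children accordingly.

\emph{Runs.} Cut the sequence of parallel nodes on a path from the root to a leaf into \emph{runs}: a run continues as long as its nodes share a terminal with its first node. In each run, one vertex, the \emph{pivot}, is the source of all nodes or the sink of all nodes. The first nodes of different runs have disjoint pairs of terminals.

A directed path from $s$ to $t$ through the leaf visits the sources of these first nodes, and then their sinks in reverse order. Another child of each first node links its source to its sink. This is a ladder minor, so there are fewer than $\lambda$ runs.

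\emph{The order.} List $s$, then the interior of $B$, then $t$. The interior of a series node is listed in the natural order of its children and junction vertices. For a parallel node $N$, the interiors of the children are listed one after another. Let $N^+$ be the parallel node reached from $N$ by two heavy steps, if there is one. The heavy child of $N$ comes first if $N^+$ exists and has the same source as $N$, and last otherwise. All edges are increasing in this order.

\emph{Spanning edges.} Let $v\ne s,t$. It is a junction vertex of a series node $S$. For an edge that spans $v$, the lowest node containing both $S$ and this edge is a parallel ancestor $N$ of $S$. The edge contains the source of $N$ if the child containing $S$ comes first, the sink if this child comes last, and one of the two in any case.

Fix a path from the root to a leaf through $S$. For all but $O(\xi)$ parallel ancestors $N$, the next parallel node on this path is $N^+$ and lies in the same run. As $N^+$ cannot share both terminals with $N$, the terminal required for $N$ is then the pivot of the run. So $O(\xi)$ vertices cover the edges that span $v$.

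\emph{Turns.} Let $P$ be a path, and $v$ a turn at which both edges of $P$ enter $v$. The lowest node $N_v$ containing these two edges is a parallel node with sink $v$. The two halves of $P$ can leave $N_v$ only through its source, so $N_v$ contains an end edge of $P$. Symmetrically, a turn $u$ at which both edges leave $u$ is the source of a parallel node $N_u$ that contains an end edge.

Let $Z$ be the set of pivots on the paths from the root to the two end edges. Then $|Z|<2\lambda$, and each of these nodes has a terminal in $Z$. Suppose that two consecutive turns are joined by a subpath, directed from $u$ to $v$, that avoids $Z$. The source of $N_v$ is then in $Z$, so $u$ is interior to $N_v$ and $N_u\subseteq N_v$. Symmetrically $N_v\subseteq N_u$. This is absurd, as $u$ is a terminal of $N_u$. Each vertex of $Z$ lies on at most two such subpaths, so $P$ has at most $2|Z|+1$ turns.
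\end{proof}

\subsection{Subgraphs with no $K_4$ minor}

Fix a root vertex in a connected graph. The \emph{root} $t_B$ of a block $B$ is its vertex closest to the root vertex. In the \emph{block tree}, the children of a vertex are the blocks rooted at it, and the children of a block are its other vertices. The sets $B-t_B$ are pairwise disjoint.

\begin{lemma}\label{lem:k4}
A connected subgraph $H'$ of $H$ with no $K_4$ minor has an $(O(\xi^2),O(\xi^2))$-order.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:heavy} to the block tree of $H'$, where a vertex carries itself and all vertices below it. Let $s_B$ be the heavy child of a block $B$. Call $B$ \emph{regular} if it is series-parallel with terminals $s_B,t_B$, and order it by Lemma~\ref{lem:sp} with these terminals. By (S1), any other block can be ordered by the same lemma, from a neighbor of $t_B$ to $t_B$.

Call a step \emph{bad} if it is light or leaves an irregular block. A path from the root has at most $2d$ heavy steps out of irregular blocks. Otherwise, taking every second such block gives $d+1$ disjoint blocks, and (S2) gives a $W_{d+1}$ minor. So every path from the root has $O(\xi)$ bad steps.

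Define lists recursively. For a vertex $v$ with children $B_1,\dots,B_a$, the heavy one first, and for a block $B$ ordered as $u_1,\dots,u_b,t_B$, put
\[
\mathrm{List}(v)=\mathrm{List}(B_1)\cdots\mathrm{List}(B_a)\,v,\qquad
\mathrm{List}(B)=\mathrm{List}(u_1)\cdots\mathrm{List}(u_b).
\]
The list of the root vertex is our order. It extends the order of each block.

A path of $H'$ goes up and then down in the block tree. It is increasing in a block that it crosses upwards by a step that is not bad, and decreasing in a block that it crosses downwards by such a step. So its turns lie at its top vertex or in $O(\xi)$ blocks. Each of these blocks contributes $O(\xi)$ turns.

Now let an edge of a block $B$ span $v$. There are two cases.
\begin{itemize}
\item If $v\notin\mathrm{List}(B)$, the edge contains $t_B$, and $v$ is in the list of a later child of $t_B$. The path from the root to $v$ thus makes a light step at $t_B$.
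\item If $v\in\mathrm{List}(u_j)$, then $j\ge2$, so the step from $B$ to $u_j$ is bad. The edge contains $u_j$ or spans it in the order of $B$.
\end{itemize}
Each of the $O(\xi)$ bad steps above $v$ therefore requires $O(\xi)$ vertices in $Y(v)$.
\end{proof}

\subsection{The general case}

We delete edges from $H$ until no $K_4$ minor remains. Decompositions of this kind, which alternate between removing vertices and passing to blocks, are used for ladder-free graphs in~\cite{HJMSW22}.

\begin{lemma}\label{lem:sep}
Every 2-connected subgraph $B$ of $H$ has a set $X_B$ of fewer than $\lambda^2$ vertices such that each component of $B-X_B$ has pathwidth less than $\pw(B)$.
\end{lemma}

\begin{proof}
Take an optimal path decomposition in which no bag is contained in another. Its first and last bags have at least two vertices, so they are linked by two disjoint paths $P_1,P_2$. Each of these meets every bag. By (L) and Menger's theorem, some set $X_B$ of fewer than $\lambda^2$ vertices meets all paths between $P_1$ and $P_2$. A component of $B-X_B$ avoids $P_1$ or $P_2$, so it misses a vertex of every bag.
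\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:order}]
Fix a root vertex of $H$ and proceed in rounds. In a round, each block $B$ of the current graph that has a $K_4$ minor is \emph{treated} as follows.
\begin{itemize}
\item[(a)] Delete all edges of $B$ at $t_B$ except one.
\item[(b)] While what remains of $B-t_B$ has a block that has a $K_4$ minor and contains a vertex of $X_B$, delete an edge of that block at that vertex.
\end{itemize}
The graph stays connected, and so does $B-t_B$, in this round and in all later ones. The edge kept in (a) is never deleted. After the round, each block with a $K_4$ minor lies in some $B-X_B$. By Lemma~\ref{lem:sep}, the process ends after at most $p$ rounds, with a connected spanning subgraph $H'$ that has no $K_4$ minor. Order it by Lemma~\ref{lem:k4}.

\emph{Spanning edges.} Fix $v$, and let $Y$ be the set $Y(v)$ for $H'$. At most $p|Y|$ treated blocks $B$ are such that $B-t_B$ meets $Y$. For each of them, add $X_B\cup\{t_B\}$ to $Y$. The enlarged set has $O(\xi^5)$ vertices, and it covers the edges deleted in the treatment of these blocks.

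For any other treated block, $B-t_B$ is connected in $H'$ and avoids $Y$, so it lies strictly on one side of $v$. An edge of $B$ that spans $v$ must then contain $t_B$. In that case the edge kept in (a) also spans $v$, so $t_B\in Y$. Thus $\omega=O(\xi^5)$.

\emph{Turns.} Let $P$ be a path of $H$. A \emph{witness} is a 2-connected subgraph of $H$ that has a $K_4$ minor and shares an edge with $P$. Its \emph{range} is the subpath of $P$ between the first and last vertices of $P$ in the witness. We claim that a family of vertex-disjoint witnesses has at most $d\lambda^2$ members.

The union of a witness and its range is 2-connected and has a $K_4$ minor. By (S1) and (S2), it contains a subdivided diamond linked to the two ends of the range. So $d+1$ disjoint witnesses with disjoint ranges would give a $W_{d+1}$ minor. As the ranges are intervals, some $d$ vertices of $P$ meet all of them.

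Let $z$ be one of these vertices. At most one witness of the family contains $z$. Each other witness whose range contains $z$ links the two halves of $P-z$, and by (L) there are fewer than $\lambda^2$ of those. This proves the claim.

We now count the edges of $P$ deleted in one round.
\begin{itemize}
\item In (b), each treated block $B$ loses at most $2\lambda^2$ edges of $P$. If it loses one, $B-t_B$ contains a witness. These sets are disjoint, so the total is at most $2d\lambda^4$.
\item In (a), at most two edges of $P$ are deleted at each root. For each root where this happens, choose one block that loses such an edge; it is a witness. Blocks with distinct roots are disjoint when their numbers of ancestor blocks have the same parity. So the total is at most $4d\lambda^2$.
\end{itemize}
Over all rounds, $P$ has $O(\xi^6)$ deleted edges. They cut it into $O(\xi^6)$ paths of $H'$, each with $O(\xi^2)$ monotone pieces. Thus $\kappa=O(\xi^8)$.
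\end{proof}

\end{document}
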